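# A short proof of existence and convergence of optimal parametric approximations to probability distributions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A probability $P$ on a separable metric space $(S,d)$ is to be fitted by a set $A$ from a given class, the loss being

$$W(A,P)=\int_S\varphi(d(x,A))\,P(dx).$$

Käärik and Pärna (2004) studied this problem for a continuous nondecreasing $\varphi$ with the $\Delta_2$-property and for measures $P_n\Rightarrow P$ satisfying a uniform integrability condition. We give short, self-contained proofs of their results. The optimal values converge for every class of non-empty sets. For unions of $k$ sets with a finite-dimensional parameter, optimal parameters exist under a semicontinuity condition and a boundedness condition. They converge to the set of $P$-optimal parameters if, moreover, the class covers $P$ and the optimal loss with $k-1$ sets is positive. The proofs use neither uniform convergence of the loss-functions nor a preliminary bound on the optimal parameters.

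*Mathematics Subject Classification.* 60B05, 60B10.

*Key words and phrases.* Approximation of distributions, loss-function, consistency, $k$-centres, Fatou's lemma.

## 1. Introduction

The mean and the median describe a distribution by one point, and $k$-centres describe it by $k$ points. Consistency of empirical $k$-centres in $\mathbb R^d$ was proved by Pollard (1981). For related results on quantizers see Abaya and Wise (1984) and Graf and Luschgy (2000). Metric spaces are treated in Pärna (1986), Lember (1999) and Jaffe (2022).

Points can be replaced by other shapes. Pärna, Lember and Viiart (1999) fitted $k$ circles, Käärik and Pärna (2003) one set from a parametric family, and Käärik and Pärna (2004) a union of $k$ such sets; see also the dissertation of Käärik (2005). Our purpose is to simplify the proofs of the 2004 paper, cited below as [KP].

The problem is the following. Let $(S,d)$ be a separable metric space and $\mathcal A$ a non-empty class of non-empty subsets of $S$. For a Borel probability $Q$ on $S$ and a nondecreasing discrepancy function $\varphi$, put

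$$W(A,Q)=\int_S\varphi(d(x,A))\,Q(dx),\qquad W(Q)=\inf_{A\in\mathcal A}W(A,Q),$$

where $d(x,A)=\inf_{a\in A}d(x,a)$.

**Definition 1.1.** Let $\varepsilon\ge0$. A set $A\in\mathcal A$ is *$\varepsilon$-optimal* for $Q$ if $W(A,Q)\le W(Q)+\varepsilon$. A $0$-optimal set is called *optimal*.

Given $P_n\Rightarrow P$, one asks:

1) whether $W(P_n)\to W(P)$;
2) whether optimal sets exist;
3) whether the optimal sets for $P_n$ approach those for $P$.

Under the assumptions recalled below, Proposition 2.1 of [KP] answers the first question for arbitrary classes. Its Propositions 4.1–4.3 answer the other two for unions of $k$ parametric sets. We prove all four propositions under the same numbers.

Two points in the wording of [KP] have to be read as in the proofs given there. The definition of $\varepsilon$-optimality is printed with a strict inequality but used with a non-strict one. Also, the existence statement omits the continuity hypothesis (Property A) on which its proof relies. Section 4.3 shows that Propositions 4.1 and 4.2 are false on the literal readings. Otherwise our hypotheses are the same or weaker. In particular, $S$ need not be finite-dimensional or normed.

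The argument of [KP] first confines nearly optimal sets to those meeting a fixed ball. It then obtains uniform convergence of the loss from a theorem of Ranga Rao (1962), confines each of the $k$ components by induction, and finally passes to the limit by a further convergence theorem for varying integrands and measures. We replace these steps by two observations.

* A sequence of sets $A_n$ can be compared with the *fixed* sets $\bigcup_{n\ge m}A_n$. So convergence of the loss is needed for only one set at a time.
* Components which escape to infinity can be left out of the limit. The inequality that shows the limit to be optimal then also shows that no component has escaped.

Both have antecedents. The first yields a special case of Fatou's lemma for weakly converging measures (Serfozo (1982); Feinberg, Kasyanov and Zadoianchuk (2014)). We use the tail-infimum argument of the latter paper, which becomes shorter here because an infimum of distance functions is again a distance function. Thorpe, Theil, Johansen and Cade (2015) applied that lemma to $k$-means, together with a separate proof that the minimizers are bounded. The second is a form of the compactification idea going back to Wald (1949), used for quantizers by Sabin and Gray (1986). Pointwise convergence of distance functions, which appears in Proposition 2.1, is the set convergence of Wijsman (1966).

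Section 2 deals with an arbitrary class $\mathcal A$, Section 3 with the effect of adding a component to a union, and Section 4 with parametric sets.

## 2. Arbitrary classes of sets

### 2.1. Assumptions

Throughout, $\varphi$, $P$ and $\{P_n\}$ satisfy the following conditions from [KP].

**A1.** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and not identically zero, $\varphi(0)=0$, and $\varphi(2s)\le\lambda\varphi(s)$ for some constant $\lambda$ and all $s$ (the $\Delta_2$-property).

**A2.** Some one-point set has finite loss under $P$.

**A3.** $P_n\Rightarrow P$.

**A4.** There is a point $x_0\in S$ for which $\varphi(d(\cdot,x_0))$ is uniformly integrable.

Here a function $f\ge0$ is called uniformly integrable if $\sup_n\int_{\{f\ge a\}}f\,dP_n\to0$ as $a\to\infty$.

*Comments.* Conditions A3 and A4 pass to subsequences, which we do not relabel. We put $d(x,\emptyset)=\infty$ and $\varphi(\infty)=\lim_{s\to\infty}\varphi(s)$. Then $\varphi$ is continuous and nondecreasing on $[0,\infty]$, and enlarging a set never increases its loss.

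We need one textbook fact about weak convergence (Billingsley (1999), Theorem 3.5): if $P_n\Rightarrow P$ and $f\ge0$ is continuous and uniformly integrable, then

$$\int f\,dP_n\to\int f\,dP<\infty. \tag{1}$$

### 2.2. Limits of the loss-function

Write $g_R(x)=\varphi(d(x,x_0)+R)$ for $R\ge0$. By the triangle inequality,

$$\varphi(d(x,A))\le g_R(x)\quad\text{whenever } d(x_0,A)\le R. \tag{2}$$

**Lemma 2.1.** *Each $g_R$ is $P$-integrable, and $W(A,P_n)\to W(A,P)<\infty$ for every non-empty $A\subset S$. Consequently,*

$$\limsup_n W(P_n)\le W(P). \tag{3}$$

*Proof.* Since $s+R\le\max(2s,2R)$, A1 gives $g_R\le\lambda g_0+\varphi(2R)$. So $g_R$ is uniformly integrable by A4, and by (2) so is $\varphi(d(\cdot,A))$. Apply (1) to both functions. To get (3), let $n\to\infty$ in $W(P_n)\le W(A,P_n)$ and take the infimum over $A\in\mathcal A$. □

**Lemma 2.2.** *For any non-empty sets $A_n\subset S$,*

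$$\int\varphi\big(\liminf_n d(x,A_n)\big)\,P(dx)\le\liminf_n W(A_n,P_n).$$

*Proof.* Let $B_m=\bigcup_{n\ge m}A_n$. As $A_n\subset B_m$ for $n\ge m$, Lemma 2.1 gives

$$W(B_m,P)=\lim_n W(B_m,P_n)\le\liminf_n W(A_n,P_n).$$

When $m\to\infty$, the distance $d(x,B_m)=\inf_{n\ge m}d(x,A_n)$ increases to $\liminf_n d(x,A_n)$. Apply monotone convergence. □

These lemmas are all that the later sections need from this one. They also answer the first question.

**Proposition 2.1.** *Under A1–A4, $W(P_n)\to W(P)$ for every non-empty class $\mathcal A$ of non-empty subsets of the separable metric space $S$.*

*Proof.* By (3), it suffices to show that $L:=\liminf_n W(P_n)\ge W(P)$. Along a subsequence, choose $A_n\in\mathcal A$ with $W(A_n,P_n)\to L$. By diagonal selection we may assume that $d(x,A_n)$ converges in $[0,\infty]$ for all $x$ in a countable dense set. The functions $d(\cdot,A_n)$ are 1-Lipschitz, so they converge everywhere, and their limit $u$ is either finite everywhere or identically infinite. Lemma 2.2 gives

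$$L\ge\int\varphi(u)\,dP.$$

If $u\equiv\infty$, the integral equals $\varphi(\infty)\ge W(P)$. Otherwise $R:=\sup_n d(x_0,A_n)$ is finite. By (2) and dominated convergence, the integral then equals $\lim_n W(A_n,P)\ge W(P)$. □

## 3. Unions of several sets

Let $\mathcal A_k$ consist of the unions of $k$ members of $\mathcal A$, repetitions being allowed, and let $W_k(Q)$ be the infimum of $W(\cdot,Q)$ over $\mathcal A_k$. In particular, $\mathcal A_0=\{\emptyset\}$ and $W_0(Q)=\varphi(\infty)$. A union of at most $k$ members of $\mathcal A$ is contained in a member of $\mathcal A_k$, so its loss is at least $W_k(Q)$.

We say that $\mathcal A$ *covers* $P$ if $\bigcup_{A\in\mathcal A}A$ contains a Borel set of $P$-measure one. For a fixed $k\ge1$, the next condition joins the standing covering assumption of [KP] with the assumption called A5 there.

**A5.** The class $\mathcal A$ covers $P$, and $W_{k-1}(P)>0$.

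Its role is to guarantee that $W_k(P)<W_{k-1}(P)$. In [KP] the proof of this is omitted, with a reference to Lember (1999). We will deduce it from the existence of optimal sets and the following lemma. The argument is the familiar one for $k$-centres (cf. Graf and Luschgy (2000), Section 4).

**Lemma 3.1.** *Suppose that $\mathcal A$ covers $P$. If $B\subset S$ (possibly empty) has $W(B,P)>0$, then $W(B\cup A,P)<W(B,P)$ for some $A\in\mathcal A$.*

*Proof.* The function $f=\varphi(d(\cdot,B))$ is positive on a set of positive measure, and the support of $P$ has measure one by separability. Hence some point $z$ of the support has $f(z)>0$ and belongs to some $A\in\mathcal A$. The integrable function $f_1=\varphi(d(\cdot,B\cup A))$ satisfies $f_1\le f$ and $f_1(z)=0<f(z)$. By continuity $f_1<f$ on a neighbourhood of $z$, and this neighbourhood has positive measure. □

## 4. Unions of parametric sets

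### 4.1. The parameterization

Let $\mathcal A=\{A(\theta):\theta\in T\}$, where $T$ is a finite-dimensional normed space. The space $S$ remains an arbitrary separable metric space. Let $k\ge1$, and let $\varrho$ be the metric of a norm on $T^k$. For $\Theta=(\theta^1,\dots,\theta^k)\in T^k$, write

$$A(\Theta)=A(\theta^1)\cup\dots\cup A(\theta^k).$$

The sets of $\varepsilon$-optimal and of optimal parameters are

$$\mathcal U^\varepsilon(Q)=\{\Theta\in T^k: W(A(\Theta),Q)\le W_k(Q)+\varepsilon\},\qquad\mathcal U(Q)=\mathcal U^0(Q).$$

With $h$ denoting the Hausdorff distance, the conditions of [KP] on the parameterization are as follows.

PROPERTY A. For every ball $D\subset S$ and every $\eta>0$ there is $\delta>0$ such that $h(A(\theta)\cap D,A(\theta')\cap D)<\eta$ whenever $\|\theta-\theta'\|<\delta$ and both intersections are non-empty.

PROPERTY B. For every ball $D\subset S$, the set of those $\Theta\in T^k$ whose components $A(\theta^1),\dots,A(\theta^k)$ all meet $D$ is bounded.

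We use only the following consequence of Property A.

PROPERTY A′. If $\theta_n\to\theta$ in $T$, then $d(x,A(\theta))\le\liminf_n d(x,A(\theta_n))$ for every $x\in S$.

**Lemma 4.1.** *Property A implies Property A′.*

*Proof.* Let $r>\liminf_n d(x,A(\theta_n))$, and take a ball $D$ that contains $B(x,r)$ and meets $A(\theta)$. For infinitely many $n$ there is $a_n\in A(\theta_n)\cap B(x,r)$. Along these $n$,

$$d(x,A(\theta))\le r+d(a_n,A(\theta))\le r+h(A(\theta_n)\cap D,A(\theta)\cap D)\to r.\qquad\square$$

### 4.2. Optimal parameters: existence and convergence

**Lemma 4.2.** *Assume Properties A′ and B. For every sequence $\Theta_n=(\theta_n^1,\dots,\theta_n^k)$ there are a subsequence and a possibly empty set $J\subset\{1,\dots,k\}$ such that $\theta_n^j\to\theta^j\in T$ for $j\in J$, and the set $C=\bigcup_{j\in J}A(\theta^j)$ satisfies*

$$d(x,C)\le\liminf_n d(x,A(\Theta_n)),\qquad x\in S. \tag{4}$$

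*Proof.* Pass to a subsequence along which $d(x_0,A(\theta_n^j))$ converges in $[0,\infty]$ for each $j$. Let $J$ be the set of indices with a finite limit.

For $j\in J$, the sets $A(\theta_n^j)$ all meet one ball. Property B, applied to the tuples $(\theta_n^j,\dots,\theta_n^j)$, shows that $\{\theta_n^j\}$ is bounded. So along a further subsequence $\theta_n^j\to\theta^j$ for all $j\in J$. For $j\notin J$, we have $d(x,A(\theta_n^j))\to\infty$ for every $x$. A lower limit commutes with a finite minimum, so Property A′ gives

$$\liminf_n d(x,A(\Theta_n))=\min_{1\le j\le k}\liminf_n d(x,A(\theta_n^j))\ge d(x,C).\qquad\square$$

**Proposition 4.1.** *Assume A1–A4, Property A (or only A′) and Property B. If $0\le\varepsilon<W_{k-1}(P)-W_k(P)$, then*

$$\sup_{\Theta\in\mathcal U^\varepsilon(P_n)}\varrho(\Theta,\mathcal U^\varepsilon(P))\to0.$$

(An empty supremum is read as $0$ and the distance to an empty set as $\infty$. By Proposition 4.2, neither occurs.)

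*Proof.* Otherwise there are $\delta>0$ and, along a subsequence, parameters $\Theta_n\in\mathcal U^\varepsilon(P_n)$ with $\varrho(\Theta_n,\mathcal U^\varepsilon(P))\ge\delta$. Apply Lemma 4.2 to them. By (4), Lemma 2.2, and (3) for the class $\mathcal A_k$,

$$W(C,P)\le\liminf_n W(A(\Theta_n),P_n)\le W_k(P)+\varepsilon<W_{k-1}(P). \tag{5}$$

Hence $C$ is not a union of fewer than $k$ members of $\mathcal A$, and $J=\{1,\dots,k\}$. Thus $\Theta_n$ converges to some $\Theta$ with $A(\Theta)=C$. By (5) again, $\Theta\in\mathcal U^\varepsilon(P)$, which contradicts the choice of $\Theta_n$. □

**Proposition 4.2.** *Assume A1, Property A (or only A′) and Property B. Then $\mathcal U(Q)\ne\emptyset$ for every $k\ge1$ and every Borel probability $Q$ on $S$. In particular, this holds for $P$ and for every $P_n$.*

*Proof.* Apply Lemma 4.2 to a sequence with $W(A(\Theta_n),Q)\to W_k(Q)$. By (4) and the ordinary Fatou lemma, $W(C,Q)\le W_k(Q)$. Choose $\theta^j\in T$ arbitrarily for $j\notin J$. The resulting $\Theta$ has $A(\Theta)\supset C$, so it is optimal. □

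**Proposition 4.3.** *Assume A1–A5, Property A (or only A′) and Property B. Then $W_k(P)<W_{k-1}(P)$, and*

$$\sup_{\Theta\in\mathcal U(P_n)}\varrho(\Theta,\mathcal U(P))\to0.$$

*Proof.* Some $B\in\mathcal A_{k-1}$ has $W(B,P)=W_{k-1}(P)>0$: take $B=\emptyset$ if $k=1$, and use Proposition 4.2 otherwise. (Property B passes from $k$ to $k-1$ by repeating a coordinate.) Lemma 3.1 gives $A\in\mathcal A$ with

$$W_k(P)\le W(B\cup A,P)<W_{k-1}(P).$$

So Proposition 4.1 applies with $\varepsilon=0$. □

### 4.3. Remarks on the hypotheses

The first two remarks justify the readings of [KP] adopted in the introduction. In both, $S=T=\mathbb R$, $k=1$, and A1–A5 hold.

*Remark 4.1.* Property B alone does not give existence. Let $\varphi(s)=s^2$ and let $P_n=P$ be uniform on $\{-1,1\}$. Put $A(\theta)=\{\theta,-\theta\}$ for $|\theta|\ne1$, and $A(\theta)=\{\theta\}$ for $|\theta|=1$. Property B holds. The loss is $(|\theta|-1)^2$ in the first case and $2$ in the second, so its infimum $0$ is not attained.

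*Remark 4.2.* Proposition 4.1 fails if $\varepsilon$-optimality is defined by a strict inequality. Let $A(\theta)=\{\theta\}$, $\varphi(s)=\min(s,1)$ and

$$P=\tfrac23\delta_0+\tfrac13\delta_2,\qquad P_n=\big(\tfrac23-\tfrac1{6n}\big)\delta_0+\big(\tfrac13+\tfrac1{6n}\big)\delta_2.$$

Properties A and B hold. We have $W_0(P)=1$, $W_1(P)=\frac13$ and $W_1(P_n)=\frac13+\frac1{6n}$, so $\varepsilon=\frac13$ is admissible. The parameter $\theta=2$ is strictly $\varepsilon$-optimal for every $P_n$. But each $\theta\ge1$ has loss at least $\frac23$ under $P$, and so is not strictly $\varepsilon$-optimal for $P$.

*Remark 4.3.* Property A′ admits natural families that Property A excludes. Let $A(\theta)$ be the circle of radius $1$ with centre $\theta$ in the Euclidean plane. Then $d(x,A(\theta))=\big|\|x-\theta\|-1\big|$, so Properties A′ and B hold. Now let $D$ be the unit disc and let $\delta>0$ be small. The set $A((\delta,0))\cap D$ contains $(\delta-1,0)$, while every point of $A((-\delta,0))\cap D$ has first coordinate at least $-\delta/2$. The Hausdorff distance between these sets is therefore at least $1-3\delta/2$, and Property A fails.
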